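# Which Homogeneous Ising Trees Are Easiest to Learn Actively?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With passive sampling, all homogeneous Ising trees with edge correlation $\rho$ are learned with the same error exponent. Zhang, Tandon, and Tan showed that active sampling multiplies this exponent by at least $1.4$ when $\rho\ge0.8$, and their guarantee is again the same for every tree it covers. We ask whether the *optimal* active exponent depends on the shape of the tree, and we answer this for large, strongly correlated trees. Let $\theta=(1-\rho)/2$, so that the passive exponent is asymptotic to $\theta$. For every $p$-node tree $T$ of bounded degree, the locally minimax active exponent is asymptotic to $\frac{p}{\tau(T)}\,\theta\log\frac1\theta$, where $\tau(T)$ is the value of a linear program over parsimony scores. Over trees of arbitrary degree, the constant in front of $\theta\log\frac1\theta$ lies between $1/2$ and $8/5$. It is $1/2$ for the star, $1$ for the chain, and $8/5$ for binary trees and hidden Markov structures, whose branch nodes need only be sampled a quarter as often as their leaves. One algorithm, which knows neither $\rho$ nor the shape, attains all these values.

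## 1 Introduction

A tree-structured graphical model describes the conditional independence relations of a random vector by a tree, and structure learning is the task of recovering that tree from data. The standard method is the Chow–Liu algorithm [1]. Its performance is commonly measured by the *error exponent*, the exponential rate at which its error probability decays with the sample size [2].

For homogeneous Ising trees, Tandon, Tan, and Zhu [3] showed that the optimal passive exponent is
$$K_{\rm passive}(\rho)=-\log\Big(1-\theta\big(1-\sqrt{1-\rho^2}\big)\Big),\qquad \theta=\frac{1-\rho}2 .$$
It does not depend on the tree, and it is asymptotic to $\theta$ as $\rho\to1$. Zhang, Tandon, and Tan [4] allowed the learner to choose which nodes to observe in each sample. Their algorithm, Active-LATHE, attains at least $1.4K_{\rm passive}(\rho)$ when $\rho\ge0.8$ and the maximal degree is at most $p/82$. They left the converse open.

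In that analysis all parts of a homogeneous tree are equally hard, and the gain comes from reacting to random fluctuations. We show that an active learner can also profit from the shape of the tree, because some nodes need fewer samples than others.

### 1.1 Main Contributions

Our results are asymptotic: first the sample size tends to infinity, then $p\to\infty$, and then $\rho\to1$.

1. For every tree of bounded degree we determine the optimal exponent to leading order, with a matching converse. We evaluate the constant explicitly for a class that contains all three families simulated in [4].
2. Among trees of arbitrary degree, the star is hardest and trees whose internal nodes have degree three are easiest. Their exponents differ by a factor of $16/5$. The chain lies strictly between them.
3. On every tree, our algorithm gains a factor of order $\log\frac1\theta$ over passive learning and over the guarantee in [4]. No degree assumption is needed for this.

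### 1.2 Why does the shape matter?

Here is an informal explanation. In each sample, the two ends of an edge disagree with probability $\theta$; we say that the edge *flips*. The main evidence against a rival tree comes from single flips that the rival can explain only by several flips. Each extra flip is worth about $\log\frac1\theta$ nats.

A node of degree one or two can be relocated without creating any such evidence among the other nodes, so it must be observed. Once all these nodes are observed, only the names of the branch nodes remain in doubt. Exchanging the names of two adjacent nodes of degree three turns one flip into five. That gives four extra flips instead of one, so a quarter of the samples suffices for these nodes. Half the nodes of a binary tree are branch nodes, which gives an average cost of $5/8$ per node.

The star is hard for another reason. An edge fails to flip in all of $n$ samples with probability about $e^{-n\theta}$, which is large on our scale. Its leaf is then a copy of the center, and every other leaf might be attached to either of them. The remedy is to take many small samples containing both nodes. But small samples rarely contain a given pair of leaves, so they are poor at ruling out that one leaf hangs from another. The learner must pay for both large and small samples, and the exponent is halved.

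### 1.3 Related Works

The closest work is [4]. We borrow its outline: learn a coarse tree, estimate the correlation from its edges, and resample the parts that are not confident. Tan, Anandkumar, and Willsky [5] studied extremal shapes for passive learning of Gaussian trees in a very noisy regime. There the star is hardest and, for correlations below $0.63$, the chain is easiest. For homogeneous Ising trees, the shape affects only the prefactor of the passive error probability [3]. Algorithms and lower bounds for active learning of general graphs appear in [6, 7, 8]; they concern sample complexity.

Our linear program is a limiting form of Chernoff's program for sequential design [9]. With a fixed budget, an optimal exponent for each instance need not exist [10]; see also [11, 12]. The star illustrates this difficulty, since it attains only half the value given by the program. Our converse starts from a standard change of measure, as used in [12]. Parsimony scores, and their relation to likelihood when changes are rare, come from phylogenetics [13, 14].

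### 1.4 Paper Outline

Section 2 states the problem. Section 3 gives the algorithm and the main results, and Section 4 evaluates them on examples. Section 5 derives the theorems from a sequence of lemmas, and Section 6 concludes. The lemmas are proved in Section 7.

## 2 Preliminaries and Problem Statement

Trees have node set $V=[p]$ with $p\ge4$ and are identified with their edge sets. For a pair of nodes $f$, $\operatorname{dist}_T(f)$ is the length of the path joining them in $T$. We write $T[W]$ for the subgraph induced by $W$. A *branch node* is a node of degree at least three.

We use data processing, Pinsker's inequality, and the following standard properties of the KL divergence.

- **(F1)** If $Y_1,\dots,Y_m$ are independent under $P$, then $D(Q\|P)\ge\sum_iD(Q^{Y_i}\|P^{Y_i})$.
- **(F2)** $D(Q\|P)\ge \mathbb E_Q\,g-\log \mathbb E_P\,e^g$ for every function $g$.
- **(F3)** The binary divergence satisfies $\max\{(\sqrt a-\sqrt b)^2,\ a\log\frac a{eb}\}\le D(a\|b)\le\frac{(a-b)^2}{b(1-b)}$.

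### 2.1 System Model

A pair $\{u,v\}$ *flips* in $x\in\{\pm1\}^V$ if $x_u\ne x_v$. Under the homogeneous zero-field Ising model $P_T$, the sign $X_1$ is uniform and the edges of $T$ flip independently with probability $\theta\in(0,\frac12)$. A global sign change carries no information. We therefore identify an observation of $S\subseteq V$ with its *pattern*, the sign vector on $S$ up to a global sign. Its law is $P_T^S$. Put
$$L=\log\frac1\theta,\qquad \kappa=\theta L,\qquad \theta_m=\frac{1-\rho^m}2 .$$
A pair at distance $m$ flips with probability $\theta_m$, and $|\theta_m-m\theta|\le m^2\theta^2$. If $\varphi_f$ is the probability that $f$ flips under a law $Q$, then for any trees $T,T'$,
$$D(Q\|P_T)-D(Q\|P_{T'})=\Big(\sum_{f\in T}\varphi_f-\sum_{f\in T'}\varphi_f\Big)\log\frac{1-\theta}\theta. \tag{1}$$
The *Chow–Liu tree* of $Q$ minimizes $\sum_{f\in T}\varphi_f$. By (1), it also minimizes $D(Q\|P_T)$.

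### 2.2 Problem Statement

As in [4], an active algorithm repeatedly chooses a set $S$, using past data and possibly randomness, and observes $S$ in a fresh sample at cost $|S|$. Its total cost may not exceed $np$. It then outputs $\hat T(n)$. Its error exponent is
$$K(T,\rho)=\liminf_{n\to\infty}-\frac1n\log{\Pr}_T\big(\hat T(n)\ne T\big).$$
An algorithm that always outputs $T$ has infinite exponent at $T$. To measure the difficulty of a shape, we therefore use a local minimax criterion.

**Definition 1 (Local exponent).** $K^{(r)}(T,\rho)=\min\{K(T',\rho):|T'\setminus T|\le r\}$.

The number $r$ stays fixed as $p$ grows.

## 3 Structure Learning Algorithm and Main Results

### 3.1 The Parsimony Program

The *split* $\sigma_e$ of an edge $e\in T$ is the pattern in which $e$ is the only edge of $T$ that flips. The *parsimony score* $\ell_{T'}(\sigma)$ of a pattern $\sigma$ on $S$ is the least number of flipping edges of $T'$ over all extensions of $\sigma$ to $V$. Define
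$$h_S(T,T')=\sum_{e\in T}\big(\ell_{T'}(\sigma_e|_S)-1\big)^+ .$$
This counts the extra flips that $T'$ needs to explain the single flips of $T$, as seen from $S$. It is nondecreasing in $S$, and double counting gives
$$h_V(T,T')=\sum_{f\in T'}\big(\operatorname{dist}_T(f)-1\big). \tag{2}$$

A *design* is a vector $w=(w_S)_{S\subseteq V}\ge0$. Its *mass* is $\sum_Sw_S$ and its *cost* is $c(w)=\sum_Sw_S|S|$.

**Definition 2 (Parsimony cost).**
$$\tau(T)=\min\Big\{c(w):\ \sum_Sw_Sh_S(T,T')\ge1\ \text{ for all }T'\ne T\Big\}.$$

By linear programming duality, $\tau(T)$ is also the largest total weight of a *packing*, by which we mean a weighting $y\ge0$ of the trees $T'\ne T$ such that
$$\sum_{T'}y(T')\,h_S(T,T')\le|S|\qquad\text{for all }S\subseteq V. \tag{3}$$

**Definition 3 (Footprint).** The footprint $\Phi(T')$ of $T'$ in $T$ is the union of the paths in $T$ that join the ends of the edges of $T'\setminus T$.

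We write $|\Phi|$ for the number of edges of $\Phi$. By (2), $|\Phi(T')|\le2h_V(T,T')$.

### 3.2 Active Structure Learning Algorithm

The algorithm has integer parameters $k\ge10$ and $d\ge3$. Set
$$\eta=1/k,\qquad R=7k+2k^2,\qquad N=2d^R,\qquad \Delta=\lceil\log\log\log p\rceil .$$
The *window* $W_e$ of an edge $e\in T$ is the set of nodes within distance $R$ of an end of $e$. If $T$ has maximal degree at most $d$, then $|W_e|\le N$.

**Definition 4 (Certified edge).** A design $w$ certifies $e\in T$ if $|W_e|\le N$ and $\sum_Sw_Sh_{S\cap W_e}(T,T')\ge1$ for every $T'$ whose footprint is connected, contains $e$, and has at most $7k$ edges.

This property depends on $T$ only through $T[W_e]$.

Below, sample sizes are rounded down, and $\varphi_f$ is the flip frequency of $f$ in the batch under discussion. If a step is undefined or would exceed the budget, the algorithm returns an arbitrary tree.

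**Global learning phase.** Take $\eta n$ samples of $V$. Let $T_0$ be their Chow–Liu tree and let $\hat\theta$ be the average of $\varphi_e$ over $e\in T_0$. Call a pair *short* in a tree if its distance there is at most $\frac32\log^2(1/\hat\theta)$. Call $f$ *atypical* if it is short in $T_0$ and
$$|\varphi_f-\hat\theta\operatorname{dist}_{T_0}(f)|>\hat\theta/5 .$$
A design is *admissible* if it has mass at most $2k$, has cost at most $2p$, and certifies all but at most $\Delta$ edges of $T_0$. If $T_0$ has maximal degree at most $\Delta$ and an admissible design exists, follow Route I. Otherwise follow Route II.

**Verification phase, Route I.**

1. Choose a cheapest admissible design $w$ and put $\alpha=(1-2\eta)p/c(w)$. Sample each $S$ exactly $\alpha w_Sn$ times, obtaining the empirical law $Q_S$.
2. Let $\hat P$ be the model on $T_0$ with parameter $\hat\theta$. Call $e\in T_0$ *confident* if it is certified, lies on the path of no atypical pair, and satisfies
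$$\sum_Sw_S\big\|Q_S^{S\cap W_e}-\hat P^{S\cap W_e}\big\|_1\le\hat\theta^2. \tag{4}$$
3. Consider the nodes within distance $\log\log p$ of an unconfident edge in $T_0$, and mark all pairs of such nodes for retesting. Accept the unmarked edges of $T_0$.

**Verification phase, Route II.**

1. Take $n/2$ new samples of $V$ and let $T_1$ be their Chow–Liu tree. Call $e\in T_1$ *confident* if any two distinct short pairs whose paths in $T_1$ contain $e$ flip simultaneously with frequency at least $(1-\eta)\hat\theta$.
2. Delete the confident edges from $T_1$ and call the components *clusters*. Let $U$ be the union of the non-singleton clusters.
3. Divide $V\setminus U$ into at most $\lceil\sqrt p\rceil$ blocks of at most $\lceil\sqrt p\rceil$ nodes. For each block $B$, sample $B\cup U$ exactly $(\frac12-3\eta)n$ times.
4. Suppose $v\in B$ is adjacent in $T_1$ to a cluster $A\subseteq U$. *Confirm* the pair $va$, where $a\in A$, if $\varphi_{va'}-\varphi_{va}\ge(1-\eta)\hat\theta$ for all $a'\in A\setminus\{a\}$. Call $v$ *unsettled* if, for some such $A$, no pair is confirmed.
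5. Mark all pairs inside $U$ and all pairs between $U$ and an unsettled node. Accept the unmarked confirmed pairs and the edges of $T_1[V\setminus U]$.

**Local refinement phase.** Divide a budget of $\eta np$ equally among the marked pairs, and sample each pair by itself. Accept those with flip frequency at most $\frac32\hat\theta$. Output all accepted pairs.

### 3.3 The Main Results

**Theorem 1.** *Let $\varepsilon>0$ and $d\ge3$. There exist $k$, $r_0$ and $\rho_0<1$ such that the following hold whenever $\rho\in[\rho_0,1)$, $r\ge r_0$ and $p\ge p_0(\varepsilon,d,\rho,r)$.*

*(a) For every tree $T$ of maximal degree at most $d$, the algorithm of Section 3.2 satisfies*
$$K^{(r)}(T,\rho)\ge\Big(\frac p{\tau(T)}-\varepsilon\Big)\kappa,$$
*and every algorithm satisfies*
$$K^{(r)}(T,\rho)\le\Big(\frac p{\tau(T)}+\varepsilon\Big)\kappa .$$

*(b) For every tree $T$, of any degree, the algorithm of Section 3.2 satisfies $K(T,\rho)\ge(\frac12-\varepsilon)\kappa$, and every algorithm satisfies $K^{(r)}(T,\rho)\le(\frac85+\varepsilon)\kappa$.*

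*(c) If $T$ is a star, every algorithm satisfies $K^{(1)}(T,\rho)\le(\frac12+\varepsilon)\kappa$.*

The upper bounds also apply to algorithms that know $\rho$.

**Theorem 2.** *Suppose $T$ has $b$ branch nodes, and that $b'$ of them have degree three and a neighbor of degree three. Let $\nu$ be the number of nodes whose degree is neither one nor three. Then*
$$\max\Big\{p-b+\frac{b'}4,\ \frac{5p+\nu+4}8\Big\}\le\tau(T)\le p-\frac{3b}4 .$$

In particular, $\tau(T)=p-3b/4$ whenever $b'=b$. Also, $p/\tau(T)\to8/5$ along a sequence of trees if and only if $\nu=o(p)$ and $b=p/2-o(p)$. For bounded degrees the first condition implies the second, so the easiest such trees are exactly those in which almost all nodes have degree one or three.

## 4 Examples

The table lists the star and the three families simulated in [4]. The hidden Markov structure is a chain with one leaf attached to each node.

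| Shape | $\tau(T)$ | Passive exponent | Optimal local active exponent |
|---|---|---|---|
| Star | $p-O(1)$ | $\sim\theta$ | $\sim\frac12\,\theta\log\frac1\theta$ |
| Chain | $p$ | $\sim\theta$ | $\sim\theta\log\frac1\theta$ |
| Hidden Markov structure | $(5p+12)/8$ | $\sim\theta$ | $\sim\frac85\,\theta\log\frac1\theta$ |
| Complete binary tree | $(5p+9)/8$ | $\sim\theta$ | $\sim\frac85\,\theta\log\frac1\theta$ |

Attaching leaves to only an initial stretch of a chain realizes every constant in $[1,8/5]$. The first row shows that Theorem 1(a) is false without a restriction on the degree.

## 5 Proof Overview

### 5.1 Preliminaries

Throughout, $\theta$ is sufficiently small in terms of $k$ and $d$, and $p$ is sufficiently large in terms of $k,d,\theta,r$. An unsubscripted $C$ denotes a constant that may depend on $k,d,\theta,r$, but not on $p$, $n$ or the tree. Its value may change between occurrences.

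**Lemma 1.** *Let $\Phi$ be the footprint of $T'$ in $T$.*

*(a) Each edge of $T\setminus\Phi$ is an edge of $T'$ and has the same split in both trees. The other edges of $T'$ form a spanning tree on the node set of each component of $\Phi$.*

*(b) Let $V_1$ be the node set of a component of $\Phi$, and obtain $T''$ from $T$ by replacing $T[V_1]$ with $T'[V_1]$. Suppose that $S\cap V_1\subseteq S'$, and that $S'$ meets every component of $T-V_1$ that $S$ meets. Then $h_{S'}(T,T')\ge h_S(T,T'')$.*

Call a weighting $y$ of the trees $T'\neq T$ *$s$-local* if every tree in its support has $|\Phi(T')|\le s$, and $\sum_{T':e\in\Phi(T')}y(T')\le s$ for every $e\in T$.

### 5.2 Proof of Theorem 2

**Lemma 2.** *Let $S_0$ be the set of nodes of degree at most two in $T$. If $T'\ne T$ and $h_{S_0}(T,T')=0$, then $h_V(T,T')\ge4$.*

**Lemma 3.** *Every tree has an $11$-local packing of total weight at least $\max\{p-b+b'/4,\ (5p+\nu+4)/8\}$.*

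By Lemma 2, the design that puts weight $\frac14$ on $V$ and weight $\frac34$ on $S_0$ is feasible. Its cost is $p-3b/4$. Lemma 3 gives the lower bound. ∎

### 5.3 Proof of Theorem 1: Upper Bounds

**Lemma 4.** *Let $\mu$ be a probability distribution on trees whose atoms are at most $\delta<1$. Suppose that for every nonempty $S$ there is a law $Q_S$ with $\sum_{T'}\mu(T')D(Q_S\|P_{T'}^S)\le a|S|$. Then every algorithm has $K(T',\rho)\le ap/(1-\delta)$ for some $T'$ in the support of $\mu$.*

The next estimate must hold uniformly in $p$, including for sets whose nodes are far apart.

**Lemma 5.** *There is a constant $C_s$, depending only on $s$, such that every $s$-local packing satisfies*
$$\sum_{T'}y(T')D(P_T^S\|P_{T'}^S)\le(\kappa+C_s\theta)|S|\qquad\text{for all }S.$$

Suppose $y$ is an $s$-local packing of total weight $Y>s$. Its atoms are at most $s$, and every tree in its support has $|T'\setminus T|\le s$. Lemmas 4 and 5, with $\mu=y/Y$ and $Q_S=P_T^S$, give
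$$K^{(s)}(T,\rho)\le\frac{p\,(\kappa+C_s\theta)}{Y-s}. \tag{5}$$
Since $\theta=o(\kappa)$, Lemma 3 and (5) prove the upper bound in (b).

For (a), start with an optimal packing. By (3) with $S=V$, the trees with $|\Phi(T')|>2k$ have total weight at most $\eta p$. Delete them. For $e\in T$, let $S$ consist of the nodes within distance $2k$ of an end of $e$. Each remaining $T'$ with $e\in\Phi(T')$ has a whole footprint component inside $S$. Applying (2) to that component gives $h_S(T,T')\ge1$. By (3), these trees have total weight at most $|S|\le2d^{2k}$.

The remaining packing is thus $r_0$-local for $r_0=2d^{2k}$, and its weight is at least $\tau(T)-\eta p$. Since $\tau(T)\ge5p/8$, inequality (5) proves the upper bound in (a) when $k$ is large.

Part (c) follows from the next lemma, since $\theta\sqrt L=o(\kappa)$. ∎

**Lemma 6.** *If $T$ is a star, every algorithm satisfies $K^{(1)}(T,\rho)\le\frac p{p-5/2}\big(\frac\kappa2+2\theta\sqrt L\big)$.*

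### 5.4 Proof of Theorem 1: Lower Bounds

Let $T$ be the true tree. Suppose that batch $i$ of the algorithm consists of $a_in$ samples of $S_i$ and has empirical law $Q_i$. Define
$$\Lambda=\sum_ia_i\,D(Q_i\|P_T^{S_i}).$$

**Lemma 7.** *For fixed $p$ and $a$, ${\Pr}_T(\Lambda\ge a)\le e^{-na+o(n)}$.*

It therefore suffices to show that the algorithm is always correct when $\Lambda$ is below the desired exponent.

**Lemma 8.** *Let $T_a,T_b$ be trees, and suppose that $D(Q\|P_{T_a})$ and $D(Q\|P_{T_b})$ are at most $2k\kappa$. Let $\varphi$ denote flip probabilities under $Q$.*

*(a) The average of $\varphi_e$ over $e\in T_a$ is within $C/\sqrt p$ of $\theta$.*

*(b) Every $f\in T_b$ has $\operatorname{dist}_{T_a}(f)\le L^2$.*

*(c) Call $f$ deviant for $T_a$ if $m=\operatorname{dist}_{T_a}(f)\le2L^2$ and $|\varphi_f-\theta_m|>\theta/10$. If all degrees of $T_a$ are at most $\Gamma$, where $\Gamma\ge2$, then at most $\Gamma^C$ pairs are deviant for $T_a$, and $|T_b\setminus T_a|\le\Gamma^C$.*

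If $\Lambda\le2\kappa$, this lemma applies to the first batch and to $T,T_0$ in either order. In particular, $|\hat\theta-\theta|\le C/\sqrt p$, and the threshold for short pairs lies between $L^2$ and $2L^2$.

If, in addition, at most $p^{2/3}$ pairs are marked, each retesting batch has divergence at most $4k\kappa p^{-1/3}$. Edges flip with probability $\theta$, and other pairs with probability at least $\theta_2\ge1.8\theta$. By Pinsker's inequality, *all marked pairs are then classified correctly*.

**Lemma 9.** *Every tree $T^*$ of maximal degree at most $d$ has a design of mass at most $2k$ and cost at most $e^\eta(\tau(T^*)+\eta p)$ that certifies all its edges.*

**Lemma 10.** *On Route I, the output is $T$ if $\Lambda<\min\{2,\ (1-3\eta)p/c(w)\}\,\kappa$.*

**Lemma 11.** *On Route II, the output is $T$ if $\Lambda<(\frac12-4\eta)\kappa$.*

Admissible designs cost at most $2p$. Hence Lemmas 7, 10 and 11 give $K(T,\rho)\ge(\frac12-4\eta)\kappa$ for every $T$, which is the lower bound in (b).

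For (a), suppose $|T\setminus T^*|\le r$, where $T^*$ has maximal degree at most $d$, and suppose $\Lambda\le2\kappa$. Lemma 8(c), with $T_a=T$ and $\Gamma=d+r$, gives $|T_0\setminus T^*|\le C$. So $T_0$ has maximal degree at most $C\le\Delta$. Moreover, all but $C$ edges of $T_0$ belong to $T^*$ and have the same window, with the same induced subtree, in both trees.

The design of Lemma 9 is therefore admissible for $T_0$. The algorithm follows Route I with a design that is at least as cheap. Lemmas 7 and 10 give
$$K(T,\rho)\ge\frac{(1-3\eta)\,p}{e^\eta(\tau(T^*)+\eta p)}\,\kappa .$$
Taking $k$ large completes the proof. ∎

## 6 Concluding Remarks and Future Work

Under active sampling, the shape of a strongly correlated homogeneous tree determines the leading constant of its error exponent. Branching makes learning easier, because the name of a branch node is cheap to verify. A hub adjacent to all other nodes makes it harder, because both large and small samples are then needed.

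We have not optimized $\rho_0$ or $p_0$. The values given by our proofs are far from practical, so our results do not replace the explicit guarantee of [4] at moderate $p$ and $\rho$. We also make no claim that the cheapest admissible design can be found efficiently. Two natural open problems are to find the constant for an arbitrary tree of unbounded degree and to identify the easiest shapes at a fixed $\rho$.

## 7 Appendices

### 7.1 Proof of Lemma 1

(a) If $e\in T\setminus\Phi$, no edge of $T'$ other than $e$ can join the two sides of $e$. Since $T'$ is connected, it contains $e$, with the same split. Every other edge of $T'$ has both ends in one component of $\Phi$. Acyclicity and an edge count show that these edges span each component.

(b) Call the components of $T-V_1$ *pendant sets*. By (a), each pendant set is connected in $T'$ and in $T''$, and is attached to $V_1$ by the same single edge as in $T$.

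Let $e\in T[V_1]$. Then $\sigma_e$ is constant on each pendant set. Once signs on $V_1$ are chosen, the cheapest extension to a pendant set costs one flip if that set is observed and its prescribed sign differs from the sign at its attachment node. Otherwise it costs nothing. Since $T'[V_1]=T''[V_1]$, the hypotheses imply $\ell_{T'}(\sigma_e|_{S'})\ge\ell_{T''}(\sigma_e|_S)$.

The splits of all other edges of $T$ are splits of $T''$, so they contribute nothing to $h_S(T,T'')$. ∎

### 7.2 Proof of Lemma 2

We use the uniqueness part of the splits-equivalence theorem [14, Theorem 3.1.4]. It states that if $S_0$ contains all nodes of degree at most two in each of two trees, and the edges of the two trees induce the same bipartitions of $S_0$, then the trees are isomorphic by a map that fixes $S_0$ pointwise.

The $p-1$ patterns $\sigma_e|_{S_0}$ are nonconstant and distinct. If $h_{S_0}(T,T')=0$, each is induced by an edge of $T'$, and this accounts for all edges of $T'$. Thus $T'$ has no node of degree at most two outside $S_0$. By the theorem, $T'=\pi(T)$ for a nonidentity permutation $\pi$ of the branch nodes.

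Choose an edge $e\in T$ that separates some $v$ from $\pi(v)$. Then $\ell_{T'}(\sigma_e)$ is the number of edges of $T$ that flip in $\sigma_e\circ\pi$. Let $M_1,M_2$ be the sets of nodes, on the two sides of $e$, that $\pi$ sends to the opposite side. Both are nonempty sets of branch nodes, so each has at least three boundary edges. All these boundary edges, except possibly $e$, flip.

If $e$ is not a boundary edge of both sets, there are at least $3+2$ flips. If it is, then $e$ also flips, and there are at least $2+2+1$. Hence $h_V(T,T')\ge4$. ∎

### 7.3 Proof of Lemma 3

We form disjoint groups of nodes. To each group $G$ we assign weighted trees whose contribution to the left side of (3) is at most $|S\cap G|$. Write $\mathbf 1_v$ for the indicator of $v\in S$.

*Leaves.* Order the neighbors of each node cyclically. For a leaf $v$ with neighbor $u$, reattach $v$ to the neighbor of $u$ that follows $v$.

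*Nodes of degree two.* If $v$ has neighbors $u,u'$, replace the edge $vu'$ by $uu'$.

In both cases $h_V=1$. If $v\notin S$, every split of $T$ restricted to $S$ can be produced by at most one flip of the new tree. Thus $h_S\le\mathbf 1_v$. Give each such tree weight $1$ and the group $\{v\}$.

For adjacent branch nodes $u,v$, let $T_{uv}$ be $T$ with the two names exchanged. Only the split of $uv$ changes. By giving an unobserved $u$ or $v$ the sign of the position it now occupies, we obtain
$$h_S(T,T_{uv})\le(\deg v-2)\mathbf 1_u+(\deg u-2)\mathbf 1_v+2\,\mathbf 1_u\mathbf 1_v. \tag{6}$$

*The $b'$ nodes.* These induce a forest without isolated nodes. A minimal edge cover partitions it into stars with $m\in\{1,2,3\}$ leaves, which we take as groups. For each edge $uv$ of such a star, give $T_{uv}$ weight $\frac{m+1}{4m}$.

Suppose $S$ contains $j$ leaves of the star. If it omits the center, the contribution is at most $j$ by (6). Otherwise the contribution is at most $\frac{m+1}{4m}(m+3j)\le1+j$. This inequality is linear in $j$ and holds at $j=0$ and $j=m$. These groups have total weight $b'/4$, which proves the first bound.

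*The other nodes of degree three.* Call them *lonely*, and root $T$ at a leaf. Suppose $u$ has degree $g\in\{4,\dots,9\}$ and $m\le g-1$ lonely children. Group $u$ with these children, and give $T_{uv}$ weight $1/g$ for each of them. By (6), $h_S(T,T_{uv})\le \mathbf 1_u+g\mathbf 1_v$, so the group constraint holds.

All footprints have at most $11$ edges. Each edge lies in footprints of total weight at most $3$ from leaves, $2$ from nodes of degree two, and $2$ from exchanges. The packing is therefore $11$-local.

It remains to bound its total weight $Y$. Write $Y=\sum_vy_v$, where $y_v$ is $1$ for nodes of degree at most two, $\frac14$ for the $b'$ nodes, $m/g$ for the parents just considered, and $0$ otherwise. Since $\sum_v(\deg v-2)=-2$,
$$8Y-5p=6+\sum_v(8y_v+3\deg v-11).$$
The summand is $0$ for leaves and for the $b'$ nodes, and it is $-2$ for lonely nodes. Transfer each $-2$ to the parent. Afterwards:

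- the root holds at least $-2$;
- a node of degree two holds at least $3-2=1$;
- a node of degree $g\in\{4,\dots,9\}$ holds at least $3g-11-(g-1)(2-8/g)=g-1-8/g\ge1$;
- a node of degree $g\ge10$ holds at least $3g-11-2(g-1)\ge1$.

Hence $8Y-5p\ge4+\nu$. ∎

### 7.4 Proof of Lemma 4

Answer each request for $S$ with a sample from $Q_S$. Let $\mathbb Q$ be the resulting law of the transcript, let $\mathbb P_{T'}$ be its law under $T'$, and let $N_S$ count the requests for $S$. The chain rule gives
$$\sum_{T'}\mu(T')D(\mathbb Q\|\mathbb P_{T'})=\sum_S\mathbb E_{\mathbb Q}[N_S]\sum_{T'}\mu(T')D(Q_S\|P_{T'}^S)\le anp .$$
Data processing gives
$$D(\mathbb Q\|\mathbb P_{T'})\ge\mathbb Q(\hat T\ne T')\log\frac1{\mathbb P_{T'}(\hat T\ne T')}-\log2 .$$
Also $\sum_{T'}\mu(T')\mathbb Q(\hat T\ne T')\ge1-\delta$. So for every $n$, some $T'$ in the support satisfies $-\log\mathbb P_{T'}(\hat T\ne T')\le(anp+\log2)/(1-\delta)$. One such tree occurs for infinitely many $n$. ∎

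### 7.5 Proof of Lemma 5

*Step 1: one rival tree.* We claim that if $|\Phi(T')|\le s$, then
$$D(P_T^S\|P_{T'}^S)\le\kappa\, h_S(T,T')+C_s\theta. \tag{7}$$
For each $e\in\Phi(T')$, choose a smallest set of edges of $T'$ whose flips produce $\sigma_e|_S$. It has at most $s$ edges. Let $J$ consist of the edges of $T\setminus\Phi(T')$ that lie in none of these sets.

By Lemma 1(a), in both models the flips in $J$ multiply the observation by an independent sign vector with the same law. By data processing, we may suppress these flips. This leaves $j\le s+s^2$ free edges in each tree. Call the resulting laws $\tilde P$ and $\tilde P'$.

Every single free flip of $T$ can be reproduced on $S$ by free flips of $T'$. Hence so can every combination, and $\tilde P'\ge\theta^j$ on the support of $\tilde P$. We bound $\mathbb E\log(\tilde P/\tilde P')$ according to the flips of $T$.

- If the pattern is constant, the logarithm is at most $-j\log(1-\theta)\le2j\theta$.
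- Two or more edges flip with probability at most $j^2\theta^2$, and the logarithm is then at most $jL$. The contribution is at most $j^3\theta$.
- A given edge $e$ flips alone with probability at most $\theta$. If its pattern $\sigma$ is nonconstant and has score $\ell$ in $T'$, then $\tilde P(\sigma)\le j\theta$ and $\tilde P'(\sigma)\ge2^{-j}\theta^\ell$. The logarithm is at most $(\ell-1)L+\log(j2^j)$.

Adding these contributions proves (7).

*Step 2: changes far from $S$.* Let $H$ be the smallest subtree of $T$ containing $S$. Cut $H$ into paths, called *segments*, at the nodes of $S$ and at the branch nodes of $H$. There are at most $2|S|$ segments.

Call $T'$ *near* if its footprint contains the first or last edge of a segment. Near trees have total weight at most $4s|S|$. By (7) and (3), their total contribution is at most $(\kappa+C_s\theta)|S|$.

Suppose $T'$ is not near. Each footprint component that contains an edge of $H$ meets $H$ in a path interior to one segment. By Lemma 1(a), $T'$ replaces this path with another path inside that component. So the subtree of $T'$ spanned by $S$ has the same arrangement of segments as $H$. Only the segments that contain a footprint edge can change length, each by at most $s$.

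In both models the segments flip independently, and their flips determine the pattern on $S$ in the same way. The divergence is thus at most the sum of $D(\theta_m\|\theta_{m'})$ over the changed segments, where $m$ and $m'$ are the old and new lengths. With $m_0=\min(m,m')\ge m/(s+1)$, (F3) gives
$$D(\theta_m\|\theta_{m'})\le\frac{(\rho^m-\rho^{m'})^2}{1-\rho^{2m'}}\le\frac{4s^2\theta^2\rho^{2m_0}}{4m_0\theta\rho^{2m_0}}\le\frac{s^2(s+1)\theta}m .$$
The trees whose footprints contain an edge of a given segment of length $m$ have total weight at most $sm$. Each segment therefore contributes at most $s^3(s+1)\theta$. Summing over the segments proves the lemma. ∎

### 7.6 Proof of Lemma 6

Let $o$ be the center, fix a leaf $i$, and call the other $q=p-2$ leaves *ordinary*. Let $T_{u\to v}$ be the tree in which the leaf $u$ is reattached to the leaf $v$. Let $\mu$ put mass $\frac12$ uniformly on the trees $T_{u\to i}$ with $u$ ordinary, and mass $\frac12$ uniformly on the trees $T_{u\to v}$ with $u\ne v$ ordinary.

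The divergence $D(P_T^S\|P_{T_{u\to v}}^S)$ is always at most $(\theta_2-\theta)\log\frac{1-\theta}\theta\le\kappa$, by (1). It vanishes if $u\notin S$. If $v\notin S$, it is at most $D(\theta\|\theta_2)\le\theta$.

If $|S|<p/\sqrt L$, take $Q_S=P_T^S$. The $\mu$-average of the divergence is at most
$$\frac12\cdot\frac{|S|}q\,\kappa+\frac12\Big(\frac{|S|^2}{q^2}\kappa+\frac{|S|}q\theta\Big)\le\frac{|S|}q\Big(\frac\kappa2+2\theta\sqrt L\Big).$$

If $|S|\ge p/\sqrt L$, let $Q_S$ be the marginal of $P_T$ conditioned on $X_i=X_o$. On this event $P_T$ and $P_{T_{u\to i}}$ coincide. Hence the divergence to $T_{u\to i}$ is at most $-\log(1-\theta)\le2\theta$. For ordinary $u,v$, the edge $oi$ is independent of the rest in both trees, so the divergence to $T_{u\to v}$ is at most $2\theta+\kappa\mathbf 1\{u\in S\}$. The average is at most
$$2\theta+\frac{|S|}{2q}\kappa\le\frac{|S|}q\Big(\frac\kappa2+2\theta\sqrt L\Big).$$
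Apply Lemma 4 with $\delta=1/(2q)$. ∎

### 7.7 Proof of Lemma 7

For a batch of $m\le np$ samples with law $P$, the method of types gives $\mathbb E[e^{mD(Q\|P)}\mid\text{past}]\le(np+1)^{2^p}$. The number of batches is bounded independently of $n$, and rounding changes $n\Lambda$ by $O(1)$. Hence $\mathbb E\,e^{n\Lambda}=e^{o(n)}$, and Markov's inequality applies. ∎

### 7.8 Proof of Lemma 8

(a) By (F1) and Pinsker's inequality, $\sum_{e\in T_a}2(\varphi_e-\theta)^2\le2k\kappa$. Apply the Cauchy–Schwarz inequality.

(b) If $m=\operatorname{dist}_{T_a}(f)>L^2$, then $\theta_m\ge L^2\theta/2$. By (F3),
$$4k\theta L\ge D(\varphi_f\|\theta)+D(\varphi_f\|\theta_m)\ge\tfrac12\big(\sqrt{\theta_m}-\sqrt\theta\big)^2\ge\tfrac\theta2\big(L/\sqrt2-1\big)^2 .$$
This is false for small $\theta$.

(c) Pairs with edge-disjoint paths flip independently. By (F1) and Pinsker's inequality, a family of deviant pairs with edge-disjoint paths has at most $C$ members. A path of length at most $2L^2$ shares an edge with at most $\Gamma^C$ such paths. Taking a maximal family proves the first claim.

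By (b) and $\theta_2-\theta>\theta/5$, each $f\in T_b\setminus T_a$ is deviant for $T_a$ or for $T_b$. At most $C$ edges of $T_b$ are deviant for $T_b$, again by (F1). This proves the second claim. ∎

### 7.9 Proof of Lemma 9

Let $w$ attain $\tau(T^*)$. Take a Poisson process on the subsets of $V$ with intensities $w_S/k$, and let $\mathcal S$ be the union of its points. Then $\mathbb E|\mathcal S|\le\tau(T^*)/k$.

Fix $T'\ne T^*$ and abbreviate $h_S(T^*,T')$ to $h_S$. Choose $0\le v_S\le w_S$, supported on sets with $h_S\ge1$, such that $\sum_Sv_Sh_S=1$. Then $\sum_Sv_S\le1$. The process contains a Poisson subprocess with intensities $v_S/k$. This subprocess consists of the single point $S$ with probability at least $e^{-\eta}v_S/k$. These events are disjoint, so monotonicity gives
$$\mathbb E\,h_{\mathcal S}\ge e^{-\eta}/k. \tag{8}$$

Root $T^*$, and let $Z$ be the smallest of the $k^2$ classes of nodes determined by depth modulo $k^2$. Then $|Z|\le p/k^2$, and every path with $2k^2$ nodes meets $Z$. Our design is $ke^\eta$ times the law of $\mathcal S\cup Z$. It has the stated mass and cost.

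Suppose the footprint of $T'$ is connected, contains $e$, has at most $7k$ edges, and has node set $V_1$. Each component of $T^*-V_1$ either lies in $W_e$ or contains a path of $2k^2$ nodes inside $W_e$. In the second case it meets $Z\cap W_e$. Lemma 1(b) therefore gives $h_{(\mathcal S\cup Z)\cap W_e}\ge h_{\mathcal S}$. By (8), the design certifies $e$. ∎

### 7.10 Proof of Lemma 10

The three phases together cost at most $np$. Put
$$E_e=\sum_Sw_S\big\|Q_S^{S\cap W_e}-P_{T_0}^{S\cap W_e}\big\|_1 .$$
On a window with at most $N$ nodes, $\hat P$ and $P_{T_0}$ differ by at most $2N|\hat\theta-\theta|$ in $\ell_1$. So a certified edge that passes (4) has $E_e\le2\theta^2$, and one that fails has $E_e\ge\theta^2/2$.

*Step 1: at most $\Delta^C$ edges are unconfident.* At most $\Delta$ edges are uncertified. Every atypical pair is deviant for $T_0$. By Lemma 8(c), at most $\Delta^C$ edges lie on the path of an atypical pair or have an edge of $T_0\setminus T$ in their window.

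Any other unconfident edge has $T[W_e]=T_0[W_e]$ and $E_e\ge\theta^2/2$. The Pinsker and Cauchy–Schwarz inequalities then give
$$\sum_Sw_SD\big(Q_S^{S\cap W_e}\|P_T^{S\cap W_e}\big)\ge\frac{\theta^4}{16k}.$$
Patterns on disjoint windows of this kind are independent under $P_T$. By (F1) and $\Lambda/\alpha\le8\kappa$, a family of disjoint such windows has at most $C$ members. Each window meets at most $\Delta^C$ others, which proves the claim.

*Step 2: every component of the footprint of $T$ in $T_0$ contains an unconfident edge.* Suppose that a component $\Phi_1$, with node set $V_1$, contains only confident edges.

Inside $V_1$, the sets $T\setminus T_0$ and $T_0\setminus T$ have equal size. Their members are short in $T_0$ by Lemma 8(b), and their paths lie in $\Phi_1$. So none of them is atypical, and
$$\sum_{f\in T[V_1]}\varphi_f-\sum_{f\in T_0[V_1]}\varphi_f\ \ge\ \hat\theta\sum_{f\in T[V_1]\setminus T_0}\Big(\operatorname{dist}_{T_0}(f)-\frac75\Big)\ \ge\ 0.3\,\hat\theta\,|\Phi_1| .$$
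Apply (1) to the first batch, comparing $T$ with the tree obtained from $T$ by restoring $T_0[V_1]$. This gives $2k\kappa\ge0.3\,\hat\theta\,|\Phi_1|\log\frac{1-\theta}\theta$, so $|\Phi_1|\le7k$.

Choose $e\in\Phi_1$ and write $W=W_e$. Since $e$ is certified, Lemma 1(b) gives
$$\sum_Sw_S\,h_{S\cap W}(T_0,T)\ge1. \tag{9}$$
By Lemma 8(b), the subtree of $T$ spanned by $W$ has at most $M=NL^2$ edges. For a pattern $\sigma$ on $S\cap W$, let $\xi(\sigma)=(\ell_T(\sigma)-1)^+$, so that $0\le\xi\le M$. A score of $j$ requires at least $j$ flips among these edges. With $t=\log\frac1{M^2\theta}>0$, we get
$$\mathbb E_{P_T}e^{t\xi}\le1+\sum_{j\ge2}(M\theta)^j(M^2\theta)^{1-j}\le1+2\theta .$$
On the other hand, the events that exactly one edge of $T_0[W]$ flips give
$$\mathbb E_{P_{T_0}}\xi\ge\theta(1-\theta)^N\,h_{S\cap W}(T_0,T).$$
Combining (F2), (9) and $E_e\le2\theta^2$ yields
$$\sum_Sw_SD(Q_S\|P_T^S)\ge t\big(\theta(1-\theta)^N-2M\theta^2\big)-4k\theta\ge(1-\eta)\kappa,$$
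because $t/L\to1$ as $\theta\to0$. Hence $\Lambda\ge(1-3\eta)\kappa p/c(w)$, a contradiction.

*Step 3: retesting.* By Lemma 8, the footprint of $T$ in $T_0$ has at most $L^2\Delta^C\le\log\log p$ edges. By Step 2, every pair on which $T$ and $T_0$ disagree is marked. By Step 1, at most $\Delta^{C+2\log\log p}=p^{o(1)}$ pairs are marked. They are all classified correctly, so the output is $T$. ∎

### 7.11 Proof of Lemma 11

Let $Q$ be the empirical law of the $n/2$ new samples. Then $D(Q\|P_{T_1})\le D(Q\|P_T)<(1-8\eta)\kappa$. By Lemma 8(b), every edge of $T$ is short in $T_1$.

*Step 1: the split of a confident edge is a split of $T$.* Otherwise, two edges of $T$ join its two sides. They flip simultaneously with probability $\theta^2$ under $P_T$, and with probability at least $(1-\eta)\hat\theta$ under $Q$. By (F3), $D(Q\|P_T)\ge(1-2\eta)\kappa$, a contradiction.

*Step 2: at most $C$ edges are unconfident.* For an unconfident edge $e$, let $J_e\subseteq T_1$ be the union of the paths of two pairs that violate the test. Then $e\in J_e$ and $|J_e|\le4L^2$. Let $\mathcal A_e$ be the event that $e$ is the only flipping edge in $J_e$. Both pairs flip on this event, so $Q(\mathcal A_e)<(1-\eta)\hat\theta$.

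The sunflower lemma [15] states that every family of sets of size at most $s$, if it is sufficiently large in terms of $s$ and $m$, contains $m$ sets whose pairwise intersections all equal one set, the *core*. A given set equals $J_e$ for at most $4L^2$ edges $e$. It therefore suffices to bound the size of a sunflower among the sets $J_e$.

Take such a sunflower, and discard the at most $4L^2$ members for which $e$ lies in the core. Let $\mathcal A_0$ be the event that no edge of the core flips. By (F3),
$$1-Q(\mathcal A_0)\le\big(\sqrt\kappa+2L\sqrt\theta\big)^2\le\eta/4 .$$
It follows that $Q(\mathcal A_e\mid\mathcal A_0)\le(1-\eta/2)\theta$. By the chain rule, the divergence between $Q$ and $P_{T_1}$, both conditioned on $\mathcal A_0$, is at most $2\kappa$.

Under $P_{T_1}(\cdot\mid\mathcal A_0)$, the remaining events $\mathcal A_e$ depend on disjoint sets of edges and so are independent. Each has probability at least $\theta(1-\theta)^{4L^2}\ge(1-\eta/4)\theta$. By (F1) and Pinsker's inequality, there are at most $C$ of them.

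Thus $|U|\le C$. The block samples cost at most $(\frac12-2\eta)np$, so the algorithm stays within its budget.

*Step 3: attachments.* By Step 1, both $T$ and $T_1$ have all the confident splits. Delete the edges carrying these splits from either tree. Two nodes remain connected exactly when no confident split separates them. Two of the resulting components were adjacent exactly when precisely one confident split separates them. So the two trees have the same clusters and the same adjacencies between clusters.

In particular, $T[V\setminus U]=T_1[V\setminus U]$. The other edges of $T$ either lie inside $U$ or have the form $va^*$, with one node $a^*\in A$ for each pair $(v,A)$ considered in step 4 of Route II.

Suppose that a pair $va$ with $a\ne a^*$ is confirmed. Apply (1) on $A\cup\{v\}$ to the trees $T[A]+va^*$ and $T[A]+va$. The batch of $v$'s block then has divergence at least $(1-\eta)\hat\theta\log\frac{1-\theta}\theta\ge(1-2\eta)\kappa$. Hence
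$$\Lambda\ge(\tfrac12-3\eta)(1-2\eta)\kappa\ge(\tfrac12-4\eta)\kappa,$$
a contradiction. So every confirmed pair is an edge of $T$.

Finally, suppose $v$ is unsettled. Then $\varphi_{va'}-\varphi_{va^*}<(1-\eta/2)\theta$ for some cluster $A$ and some $a'\in A\setminus\{a^*\}$. The mean of this difference under $P_T$ is at least $\theta_2-\theta\ge(1-\eta/4)\theta$. By Pinsker's inequality, the batch of $v$'s block has divergence at least $1/C$. So at most $C$ blocks contain unsettled nodes, and at most $C\sqrt p\le p^{2/3}$ pairs are marked. They are all classified correctly, so the output is $T$. ∎

## References

1. C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Trans. Inform. Theory*, 1968.
2. V. Y. F. Tan, A. Anandkumar, L. Tong, and A. S. Willsky. A large-deviation analysis of the maximum-likelihood learning of Markov tree structures. *IEEE Trans. Inform. Theory*, 2011.
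3. A. Tandon, V. Y. F. Tan, and S. Zhu. Exact asymptotics for learning tree-structured graphical models with side information: Noiseless and noisy samples. arXiv:2005.04354, 2020.
4. F. Zhang, A. Tandon, and V. Y. F. Tan. Active-LATHE: An active learning algorithm for boosting the error exponent for learning homogeneous Ising trees. arXiv:2110.14341, 2021.
5. V. Y. F. Tan, A. Anandkumar, and A. S. Willsky. Learning Gaussian tree models: Analysis of error exponents and extremal structures. *IEEE Trans. Signal Process.*, 2010.
6. D. Vats, R. D. Nowak, and R. G. Baraniuk. Active learning for undirected graphical model selection. *AISTATS*, 2014.
7. G. Dasarathy, A. Singh, M.-F. Balcan, and J. H. Park. Active learning algorithms for graphical model selection. *AISTATS*, 2016.
8. J. Scarlett and V. Cevher. Lower bounds on active learning for graphical model selection. *AISTATS*, 2017.
9. H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.
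10. R. Degenne. On the existence of a complexity in fixed budget bandit identification. *COLT*, 2023.
11. S. Nitinawarat, G. K. Atia, and V. V. Veeravalli. Controlled sensing for multihypothesis testing. *IEEE Trans. Automat. Control*, 2013.
12. J. Komiyama, T. Tsuchiya, and J. Honda. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*, 2022.
13. J. Felsenstein. *Inferring Phylogenies*. Sinauer, 2004.
14. C. Semple and M. Steel. *Phylogenetics*. Oxford University Press, 2003.
15. P. Erdős and R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.*, 1960.
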